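# Covert Quantum Key Distribution over Bosonic Channels: Coherent Attacks and the Leading-Order Capacity at Low Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study covert secret key expansion in the bosonic model of Tahmasbi and Bloch. Alice's $n$ modes cross a trusted probe that adds $N>0$ thermal photons per mode, then a channel controlled by the adversary, and an authenticated public discussion follows. We give a protocol with an explicit throughput that is secure and covert against all coherent attacks and needs $O(\log^3 n)$ bits of initial key. Its throughput is positive at every transmissivity $\eta\in(0,1)$ of the honest channel, provided that this channel adds $O((1-\eta)N^2)$ noise photons and $N$ is small enough. We also prove a square-root converse for all $\eta<1$, which allows an entangled transmitter and two-way discussion. Under the same condition on the channel noise, the two bounds agree to leading order as $N\to0$ and as $\eta\to1$. In these limits the capacity is asymptotic to $\eta\sqrt{\pi N/(2+2N)}\,\ln\frac1{(1-\eta)N^2}$ nats per $\delta\sqrt n$, where $\delta$ is the small covertness parameter. Reaching this value uses a quantum memory at Alice. Coherent states and heterodyne detection suffice for positive throughput.

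## I. Introduction

Quantum key distribution (QKD) hides the value of a key from an eavesdropper, but lets her see that a key is being made. A covert protocol must hide this as well. Covert signals are concealed in noise, and $n$ channel uses then typically carry on the order of $\sqrt n$ bits [1–4]. The difficulty for QKD is to produce more key than is consumed at this scale.

Arrazola and Scarani [5] placed QKD pulses in secret time slots, and found that selecting the slots costs more key than the pulses return. Arrazola and Amiri [6] obtained a net gain from one photon hidden in weak noise, with a bounded number of bits per run. Tahmasbi and Bloch obtained expansion at the square-root scale over classical-quantum channels [7].

In [8], Tahmasbi and Bloch introduced the model studied here, in which Eve controls the channel after a trusted segment called the *probe*. They proved that a probe is necessary, and that pulse-position modulation (PPM) with multi-level coding can expand a key over a bosonic channel. Their security proof assumes that Eve attacks the PPM symbols separately and identically. Their initial key has length of order $\sqrt n$, and their throughput is positive for a narrow range of channels. Later work on covert secrecy and entanglement generation [9, 10] treats a fixed, known channel, and the bosonic capacities in [10] do not charge for the pre-shared key. We know of no converse for the model of [8] with a noisy probe.

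We strengthen the result of [8] in three ways.

- We prove security and covertness against all coherent attacks, with a polylogarithmic initial key (Theorem 4).
- We bound the net key of every protocol in the model by a constant times $\delta\sqrt n$ when the honest channel is lossy (Theorem 1).
- We determine the covert key capacity $\Theta^*$ to leading order as $N\to0$ or $\eta\to1$, when the honest channel adds $O((1-\eta)N^2)$ noise photons (Theorem 5):

$$
\Theta^*\sim\eta\sqrt{\frac{\pi N}{2(1+N)}}\;\ln\frac1{(1-\eta)N^2}.
$$

In particular, any fixed loss can be tolerated when the noise is weak enough.

The protocol combines PPM [8, 11] with reverse reconciliation [12] and heterodyne detection [13]. Retaining Alice's idler modes is the idea behind reverse coherent information [14], and testing the data after reconciliation follows Leverrier [15]. Without covertness, security of heterodyne protocols against coherent attacks is known [16–18]. We give a direct proof, using an energy test in the spirit of [16], that also accounts for what Eve learns about the pulse positions.

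The converse compares a protocol with its execution on a product state, an idea of Tyagi and Watanabe [19]. Its new ingredient is a fidelity bound for product measurements (Lemma 4).

We do not determine $\Theta^*$ exactly at fixed parameters. We also make no claim of computational efficiency.

## II. Notation

Logarithms are natural and key lengths are in nats. For positive trace-class operators, $F(\rho,\sigma)\triangleq\|\sqrt\rho\sqrt\sigma\|_1^2$, which is increasing in each argument. The total photon number of a set of modes is $\hat n$, and $\{\hat n\le a\}$ is the corresponding spectral projector. We write $D(\alpha)$ for a displacement and $|\alpha\rangle$ for a coherent state. Heterodyne detection of $\ell$ modes is the measurement $|\alpha\rangle\langle\alpha|\,d\alpha$, where $d\alpha$ is Lebesgue measure on $\mathbb C^\ell$ divided by $\pi^\ell$. A vector with law $\mathcal{CN}(0,v)$ has independent circular Gaussian coordinates of variance $v$. We put $x\cdot y\triangleq\sum_ix_iy_i$.

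The thermal state $\theta_\nu$ has mean photon number $\nu$ and entropy $g(\nu)\triangleq(1+\nu)\ln(1+\nu)-\nu\ln\nu$. For $\nu>0$,

$$
\theta_\nu^{\otimes\ell}=\exp\big[-\ell g(\nu)-(\hat n-\ell\nu)\ln(1+1/\nu)\big].\tag{1}
$$

Hence, for $\gamma>0$,

$$
\{\hat n\le\ell(\nu+\gamma)\}\le e^{\ell(g(\nu)+O(\gamma))}\theta_\nu^{\otimes\ell},\qquad
\theta_\nu^{\otimes\ell}\{\hat n\ge\ell(\nu-\gamma)\}\le e^{-\ell(g(\nu)-O(\gamma))}\mathbf 1.\tag{2}
$$

Finally, $\mathcal L_{\tau,N}$ is the Gaussian channel that maps $|\alpha\rangle$ to $D(\sqrt\tau\alpha)\theta_ND(\sqrt\tau\alpha)^\dagger$.

## III. Covert QKD Setup

The idle state is the vacuum. The probe is $\mathcal L_{\tau,N}$ with $0<\tau\le1$ and $N>0$. The honest channel is $\mathcal L_{\eta,\xi}$ with $0<\eta<1$ and $\xi\ge0$. We write $\bar\eta\triangleq1-\eta$ and $G\triangleq1+N$. In the notation of [8], $\tau=\tau_E$, $N=(1-\tau_E)\bar n_E$, $\eta=\tau_N$ and $\xi=(1-\tau_N)\bar n_N$.

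Alice and Bob start with a uniform secret key $W$ of length $K_0$. Alice prepares any state on $AQ^n$, depending on $W$, and sends the modes $Q^n$ through the probe. An *attack* is any channel from the probe output to Bob's modes $B^n$ and Eve's system $E$. Eve has no access to the environment of the probe.

After the transmission, Alice and Bob perform finitely many rounds of local quantum operations and authenticated public communication. The transcript $C$ lies in a finite set $\mathcal C$. They output $S_A,S_B\in\mathcal S\cup\{\perp\}$, where $\perp$ means abort and $K\triangleq\ln|\mathcal S|$.

Let $\sigma$ be the final state of $S_AS_BCE$. Its *idealization* $\sigma^{\rm id}$ is obtained by overwriting both outputs with one fresh uniform key if $S_A\ne\perp$, and with $\perp$ otherwise. An $(\epsilon,\delta)$-protocol satisfies:

1. *security:* $\|\sigma-\sigma^{\rm id}\|_1\le\epsilon$ for every attack;
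2. *covertness:* $\|\sigma_{CE}-\rho_C^{\rm unif}\otimes\rho_E^0\|_1\le\delta$ for every attack, where $\rho_E^0$ is Eve's state when Alice is idle;
3. *robustness:* $\mathbb P(S_A=\perp)\le\epsilon$ when the channel from the probe output to Bob is $\mathcal L_{\eta,\xi}^{\otimes n}$.

The last two conditions are those of [8]. The first merges its error and leakage conditions in the usual composable form, without conditioning on acceptance.

A throughput $\Theta$ is *achievable* if, for every sufficiently small $\delta>0$, there are $(\epsilon_n,\delta)$-protocols for all large $n$ with

$$
\epsilon_n\to0,\qquad\liminf_{n\to\infty}\frac{K-K_0}{\delta\sqrt n}\ge\Theta.
$$

The covert key capacity $\Theta^*$ is the supremum of the achievable throughputs.

## IV. Role of the Loss

Any loss in the honest channel forces a square-root law.

**Theorem 1.** *Let $\beta\triangleq2G^3/(\eta\bar\eta N^2)$. For all parameters as in Section III,*

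$$
\Theta^*\le\sqrt{\frac{\pi N}{2G}}\Big[\min\{1,\eta+\sqrt N\}\ln\beta+\ln\big(16(3+N)\big)\Big].\tag{3}
$$

*Proof.* See Appendix A. ∎

A bound on the mutual information between Alice and Bob would not give this result. With weak two-mode squeezed light that information is of order $\sqrt n\ln n$, which underlies the entanglement-assisted scaling in [20]. The proof instead uses the fact that the loss lets Eve share Bob's thermal background, while the transcript and the key must be nearly independent of her system.

## V. Protocol Description

Alice sends weak pulses at positions of her own choice and afterwards tells Bob the positions under a one-time pad. Bob's measurement results at those positions form the raw key. The positions are hashed together with the raw key, which recovers almost all of the pad spent on them. The discussion proceeds in short stages, each of which supplies the pad for the next.

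**Parameters.** Choose $s$ with $0<\tau s<\sqrt{NG}$, and set

$$
M\triangleq N+\tau s,\qquad N_B\triangleq\eta M+\xi,\qquad\chi\triangleq\frac{(\tau s)^2}{NG-(\tau s)^2}.
$$

Define $\nu_1,\nu_2\ge0$, $\nu_3$ and $\nu_A$ by

$$
\begin{gathered}
\nu_1(1+\nu_2)=M(\bar\eta+\xi),\qquad\nu_2(1+\nu_1)=(1+M)\xi,\\
\nu_3\triangleq\frac{M(\bar\eta+\xi)}{1+N_B},\qquad\nu_A\triangleq s-\frac{\eta\tau s(1+s)}{1+N_B}.
\end{gathered}\tag{4}
$$

The rates involve

$$
\begin{aligned}
I_{\rm ent}&\triangleq g(s)-g(\nu_A),& I_{\rm coh}&\triangleq\ln\frac{1+N_B}{1+\eta N+\xi},\\
I_E&\triangleq g(\nu_1)+g(\nu_2)-g(\nu_3),& I_V&\triangleq M\ln\frac MN-(1+M)\ln\frac{1+M}G.
\end{aligned}
$$

The first two measure Alice's information about Bob's result, with and without a quantum memory. The term $I_E$ is the usual Gaussian bound on Eve's information about that result. The term $I_V=\mathbb D(\theta_M\|\theta_N)$ pays for her information about the positions.

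Choose a tap fraction $p\in(0,1]$. Put $I_p\triangleq g((1-p)s)-g((1-p)\nu_A)$ for $p<1$, and $I_1\triangleq I_{\rm coh}$. Choose also a small $\gamma>0$ and put $h\triangleq\ln\big(\pi e(1+N_B)/\gamma^4\big)$.

We assume $\xi>0$ for now, and treat $\xi=0$ in the proof of Theorem 4. Constants in $O(\gamma)$ depend only on $\tau,N,\eta,\xi,s,p$. Constants in $e^{-\Omega(\ell)}$ may also depend on $\gamma$. None depends on the attack.

**State distribution.** There are $J$ stages of $\ell$ pulses each. Put $T\triangleq J\ell$ and $m\triangleq\lfloor n/T\rfloor$. In each of $T$ disjoint blocks of $m$ modes, Alice picks one position uniformly and independently. There she sends half of a two-mode squeezed vacuum of mean photon number $s$. All other modes are idle.

Alice splits off a fraction $p$ of each idler, heterodynes it, and stores the rest. When $p=1$, this is equivalent to sending Gaussian-modulated coherent states. Bob heterodynes every mode.

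**Test.** In a given stage, let $V\in\{1,\dots,m\}^\ell$ be the positions, $x\in\mathbb C^\ell$ Alice's results, and $y\in\mathbb C^\ell$ Bob's results at these positions. A pair $(x,\hat y)$ *passes* if

$$
\tfrac1\ell\big(\|x\|^2,\ \|\hat y\|^2,\ \operatorname{Re}x\cdot\hat y\big)\quad\text{and}\quad\big(1+ps,\ 1+N_B,\ \sqrt{p\eta\tau s(1+s)}\big)\tag{5}
$$

differ by at most $\gamma$ in each entry. Let $\mathcal Y$ be the finite set of points of $\gamma^2(\mathbb Z+i\mathbb Z)^\ell$ that satisfy the condition on $\|\hat y\|^2$. Bob's raw key $\hat Y$ is the lattice point nearest to $y$ if that point lies in $\mathcal Y$, and is $0$ otherwise.

**One stage of discussion.** Three independent two-universal hash functions $f_1,f_2,f_3$ are drawn and announced. Their output lengths, rounded to whole bits, are

$$
L_1=\ell(h-I_p+c_1\gamma),\qquad L_2=\gamma\ell,\qquad L_3=\ell(\ln m+h-I_E-I_V-c_2\gamma),
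$$

with constants $c_1,c_2$ fixed below. The remaining messages are encrypted with a one-time pad of total length $L_0=\ell\ln m+L_1+L_2+O(1)$.

1. Alice sends $V$.
2. Bob sends $f_1(\hat Y)$ and $f_2(\hat Y)$.
3. Alice forms an estimate $\hat Y'$ from $f_1(\hat Y)$ and her stored idlers, or from $f_1(\hat Y)$ and $x$ if $p=1$. She accepts if $f_2(\hat Y')=f_2(\hat Y)$ and $(x,\hat Y')$ passes. She sends her decision.
4. On acceptance, Alice outputs $f_3(V,\hat Y')$ and Bob outputs $f_3(V,\hat Y)$.

We use the protocol only when $L_3\ge L_0$. The first pad is $W$, and each later pad is the first $L_0$ nats of the previous output. The final key consists of all output not spent as a pad. A party who sees a rejection aborts and sends fresh uniform strings in place of all remaining messages.

**Lemma 1.** *For a suitable $c_1$ there is a decoder such that, over the honest channel and with equal pads, a stage accepts with $\hat Y'=\hat Y$ except with probability $e^{-\Omega(\ell)}$.*

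*Proof.* See Appendix B. ∎

## VI. Protocol Analysis

### A. Covertness

We first bound the detectability of the light. The transcript is added in the proof of Theorem 4.

**Theorem 2.** *If $T\sqrt{\chi/n}\to\mu\in(0,\infty)$, the state $\sigma_{Q^n}$ at the probe output satisfies*

$$
\limsup_{n\to\infty}\|\sigma_{Q^n}-\theta_N^{\otimes n}\|_1\le\sqrt{2/\pi}\,\mu+\big(e^{\mu^2}-1-\mu^2\big)^{1/2}.
$$

*Proof.* A pulse leaves the probe in the state $\theta_M$, so both states are diagonal in the photon-number basis. Let $1+Z_j$ be the likelihood ratio of $\theta_M$ to $\theta_N$ in mode $j$. Under $\theta_N^{\otimes n}$ the $Z_j$ are independent, identically distributed and centered. Summing a geometric series gives $\mathbb EZ_j^2=\chi$.

Let $\bar Z_i$ be the average of the $Z_j$ over block $i$. The distance to be bounded equals $\mathbb E\,|\prod_{i\le T}(1+\bar Z_i)-1|$. Expand the product. The terms with at least two factors are orthogonal, and their sum has second moment

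$$
(1+\chi/m)^T-1-T\chi/m\to e^{\mu^2}-1-\mu^2.
$$

The linear part is $m^{-1}\sum_{j\le Tm}Z_j$, whose variance tends to $\mu^2$. By the central limit theorem and uniform integrability, its mean absolute value tends to $\sqrt{2/\pi}\,\mu$. ∎

### B. Security

Seen from one stage, an attack is a channel from the $\ell m$ probe outputs of that stage to Bob's corresponding modes and a system $E'$. We let $E'$ contain $E$ and everything that belongs to the other stages, except the current pad. This channel does not depend on $V$. Let $\rho^0_{E'}$ be its output on $\theta_N^{\otimes\ell m}$. We call a pad *perfect* if it is shared, uniform, and independent of everything else.

**Theorem 3.** *Consider a stage with a perfect pad, and fix $f_1$ and $f_2$. Let $\omega_{V\hat YE'}$ be the subnormalized state on the event that Alice accepts and $\hat Y'=\hat Y$. For every attack there is a subnormalized state $\tilde\omega$, classical on $V\hat Y$, with $\|\omega-\tilde\omega\|_1\le e^{-\Omega(\ell)}$ and*

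$$
\tilde\omega\le e^{-\ell(\ln m+h-I_E-I_V-O(\gamma))}\;\mathbf 1_{V\hat Y}\otimes\rho^0_{E'}.\tag{6}
$$

The proof uses the following form of the energy test.

**Lemma 2.** *Fix $\nu,a>0$ and $v\ge0$. Let $u$ be the result of heterodyning $\ell$ modes and adding independent $\mathcal{CN}(0,v)$ noise. There is a constant $a'$ such that, for small $\gamma$, the measurement operator of the event $\big|\|u\|^2/\ell-(1+\nu+v)\big|\le a\gamma$ is at most*

$$
\{|\hat n/\ell-\nu|\le a'\gamma\}+e^{-\Omega(\ell)}\mathbf 1.
$$

*Proof.* See Appendix C. ∎

*Proof of Theorem 3.* Fix the value of $V$.

*Step 1: an equivalent source.* The pulses leave the probe in the state $\theta_M^{\otimes\ell}$. Purify them by $\ell$ modes $R$, using two-mode squeezed vacua. The idlers and the probe environment form another purification, so Alice's measurements can be regarded as measurements on $R$.

Her result $x$ is then produced by heterodyning $R$, with result $r$, and setting

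$$
x=\kappa r+z,\qquad\kappa^2\triangleq\frac{p\tau s(1+s)}{M(1+M)},\qquad z\sim\mathcal{CN}\big(0,\,1+ps-\kappa^2(1+M)\big),
$$

with $z$ independent of everything else. The variance is nonnegative because $\tau s\le M$. Both descriptions give the same joint Gaussian state of $x$ and the pulses. That state determines the measurement on $R$, since $\theta_M$ has full support.

Let $|\psi\rangle$ purify the state after the attack, and let $B$ be Bob's $\ell$ modes at the positions $V$.

*Step 2: what acceptance implies.* Over the honest channel, $RB$ would be in a Gaussian state $\varrho^{\otimes\ell}$ with mean photon numbers $M$ and $N_B$ and correlation $\langle\hat r\hat b\rangle=c\triangleq\sqrt{\eta M(1+M)}$.

For any fixed $(r,y)$, except with probability $e^{-\Omega(\ell)}$ uniformly in $(r,y)$, the quantity $\|z\|^2/\ell$ is within $\gamma$ of its mean and

$$
|\bar z\cdot r|\le\gamma\sqrt\ell\,\|r\|,\qquad|z\cdot y|\le\gamma\sqrt\ell\,\|y\|.
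$$

If in addition $(x,\hat Y)$ passes, then $\|r\|,\|y\|=O(\sqrt\ell)$, and expanding (5) gives

$$
\tfrac1\ell\big(\|r\|^2,\ \|y\|^2,\ \operatorname{Re}r\cdot y\big)=(1+M,\ 1+N_B,\ c)+O(\gamma).\tag{7}
$$

Let $\mathcal G$ be the set of pairs satisfying (7). Given $y$, let $A_y$ be the measurement operator on $R$ for the event that Alice accepts and $\hat Y'=\hat Y$. This event implies that $(x,\hat Y)$ passes. Hence $A_y=0$ unless $\hat Y\in\mathcal Y$, and

$$
A_y\le\int_{r:(r,y)\in\mathcal G}|r\rangle\langle r|\,dr+e^{-\Omega(\ell)}\mathbf 1.\tag{8}
$$

*Step 3: projectors.* For some real $t$, the state $\varrho$ is a product of thermal states of the modes

$$
d_1=\hat r\cosh t-\hat b^\dagger\sinh t,\qquad d_2=\hat b\cosh t-\hat r^\dagger\sinh t.
$$

The determinants $M(1+N_B)-c^2$ and $(1+M)N_B-c^2$ are invariant under this change of modes. By (4), the two mean photon numbers are therefore $\nu_1$ and $\nu_2$. Both are positive because $\xi>0$.

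Heterodyning $RB$ measures $\hat r+v_1^\dagger$ and $\hat b+v_2^\dagger$, where $v_1,v_2$ are vacuum modes. The combination $r\cosh t-\bar y\sinh t$ thus measures $d_1+(v_1\cosh t-v_2^\dagger\sinh t)^\dagger$. On any state, this is heterodyne detection of $d_1$ with added $\mathcal{CN}(0,\sinh^2t)$ noise. On $\mathcal G$, its squared norm divided by $\ell$ is within $O(\gamma)$ of the honest value $1+\nu_1+\sinh^2t$. The same holds for $d_2$. By (8) and Lemma 2, the commuting projectors $\Pi_i\triangleq\{\hat n_{d_i}\le\ell(\nu_i+O(\gamma))\}$ satisfy

$$
\int A_y\otimes|y\rangle\langle y|\,dy\le\Pi_i+e^{-\Omega(\ell)}\mathbf 1,\qquad i=1,2.\tag{9}
$$

Put $\alpha_y\triangleq c\bar y/(1+N_B)$ and note that $\nu_3=M-c^2/(1+N_B)$. On $\mathcal G$ we have $\|r-\alpha_y\|^2/\ell=1+\nu_3+O(\gamma)$. Lemma 2 gives

$$
A_y\le\Pi^y+e^{-\Omega(\ell)}\mathbf 1,\qquad\Pi^y\triangleq D(\alpha_y)\{\hat n_R\ge\ell(\nu_3-O(\gamma))\}D(\alpha_y)^\dagger.\tag{10}
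$$

Let $|\psi'\rangle\triangleq\{\hat n_R\le\ell(M+\gamma)\}|\psi\rangle$. It is within $e^{-\Omega(\ell)}$ of $|\psi\rangle$, because the attack does not change the state of $R$.

For the given $V$, the state $\omega$ is obtained from the vector-valued function $y\mapsto\sqrt{A_y}\,\langle y|\psi\rangle$ by recording $\hat Y$ and tracing out everything else except $E'$. Define $\tilde\omega$ in the same way from

$$
y\mapsto\sqrt{A_y}\,\Pi^y\,\langle y|\Pi_1\Pi_2|\psi'\rangle.
$$

For a projector $\Pi$, the inequality $0\le A\le\Pi+\epsilon\mathbf 1$ implies $\|\sqrt A(\mathbf 1-\Pi)\|\le\sqrt\epsilon$. By (9) and (10), the two functions are therefore within $e^{-\Omega(\ell)}$ in $L^2(dy)$. The two states are then within $e^{-\Omega(\ell)}$ in trace norm.

*Step 4: the operator bound.* By (2),

$$
\Pi_1\Pi_2\le e^{\ell(g(\nu_1)+g(\nu_2)+O(\gamma))}\varrho^{\otimes\ell}.
$$

Gaussian conditioning gives

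$$
\langle y|\varrho^{\otimes\ell}|y\rangle=(1+N_B)^{-\ell}e^{-\|y\|^2/(1+N_B)}\,D(\alpha_y)\theta_{\nu_3}^{\otimes\ell}D(\alpha_y)^\dagger.
$$

Applying (2) again, whenever $\hat Y\in\mathcal Y$,

$$
\big\|\Pi^y\langle y|\Pi_1\Pi_2\big\|^2\le\big(e(1+N_B)\big)^{-\ell}e^{\ell(I_E+O(\gamma))}.
$$

A lattice cell has $dy$-measure $(\gamma^4/\pi)^\ell$. Given $V$, the block of $\tilde\omega$ for each value of $\hat Y$ is thus at most $e^{-\ell(h-I_E-O(\gamma))}\psi'_{E'}$.

The photon numbers of $R$ and of the pulses coincide before the attack. So $\psi'_{E'}$ is the output of the attack when the pulses are in $\theta_M^{\otimes\ell}\{\hat n\le\ell(M+\gamma)\}$. By (1), this operator is at most $e^{\ell(I_V+O(\gamma))}\theta_N^{\otimes\ell}$. Hence $\psi'_{E'}\le e^{\ell(I_V+O(\gamma))}\rho^0_{E'}$. Each value of $V$ has probability $m^{-\ell}$, and (6) follows. ∎

### C. Throughput

**Theorem 4.** *For all parameters as in Section III and every $s$ with $0<\tau s<\sqrt{NG}$, every throughput below*

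$$
\sqrt{\frac\pi{2\chi}}\,\big(I_{\rm ent}-I_E-I_V\big)\tag{11}
$$

*is achievable with $K_0=O(\ln^3n)$. With $I_{\rm coh}$ in place of $I_{\rm ent}$, the same holds using only coherent states and heterodyne detection.*

*Proof.* We may assume that the stated value is positive. Suppose first that $\xi>0$.

We use the leftover hash lemma [21]. Let $Z$ be classical with finite range, and let $\tilde\omega_{ZE'}\le\lambda\mathbf 1\otimes\rho_{E'}$ with $\operatorname{tr}\tilde\omega\le1=\operatorname{tr}\rho$. Then a two-universal $f$ with output length $L$ satisfies

$$
\mathbb E_f\big\|\tilde\omega_{f(Z)E'}-\rho^{\rm unif}\otimes\tilde\omega_{E'}\big\|_1\le\sqrt{\lambda e^L}.
$$

The lemma extends to separable $E'$ by compressing $E'$ to finite dimension and taking a limit.

Consider a stage with a perfect pad. Its ciphertexts are uniform and independent of everything except the pad, which is discarded. The probability of accepting with $\hat Y'\ne\hat Y$ is at most $e^{-L_2}$, since neither value depends on $f_2$. Choose $c_2$ so that $L_3$ is at least $\gamma\ell$ below the entropy bound in (6). Theorem 3 and the leftover hash lemma show that the output, jointly with the transcript and $E'$, is within $e^{-\Omega(\ell)}$ of its idealization.

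Now idealize the outputs of the stages one at a time, in order. Each time, the next stage either follows an abort or has a perfect pad. The final state changes by at most $Je^{-\Omega(\ell)}$ in total. In the resulting process the key is ideal. Moreover, $C$ is uniform and independent of $E$, whether or not an abort occurs. The marginal on $E$ is unchanged.

The security error is therefore at most $Je^{-\Omega(\ell)}$, and so is the honest abort probability, by Lemma 1. The covertness distance is at most $\|\sigma_{Q^n}-\theta_N^{\otimes n}\|_1+Je^{-\Omega(\ell)}$.

Take

$$
\ell=\lceil\ln^2n\rceil,\qquad\mu=(1-\gamma)\sqrt{\pi/2}\,\delta,\qquad J=\big\lfloor\mu\sqrt{n/\chi}\,/\ell\big\rfloor.
$$

Then $Je^{-\Omega(\ell)}\to0$. By Theorem 2, covertness holds for small $\delta$ and large $n$. We have $K_0=L_0=O(\ln^3n)$ and

$$
K-K_0=J(L_3-L_0)=T\big(I_p-I_E-I_V-O(\gamma)\big).
$$

Let $\gamma\to0$. Then let $p\to0$ for the first claim, or take $p=1$ for the second.

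If $\xi=0$, Bob applies $\mathcal L_{1,\xi'}$ before measuring, and we count this as part of the attack. The result follows by continuity as $\xi'\to0$. ∎

**Remark 1.** Remark 2 of [8] sets aside reverse reconciliation because the idle outputs of Bob and Eve are correlated. Here Bob uses only the $T$ pulse positions, so that correlation is paid for $T$ times rather than $n$ times. Identifying the positions has a net cost $I_V$ per pulse, which is quadratic in $s$. Forward reconciliation, as used in [8], cannot work for $\eta\le1/2$, because Eve can then reproduce Bob's channel from the lost light.

Theorems 1 and 4 agree to leading order.

**Theorem 5.** *Fix $c_0\ge1$ and put $\Lambda\triangleq\ln\frac1{(1-\eta)N^2}$. Suppose that $\tau,\eta\ge1/c_0$, $N\le c_0$ and $\xi\le c_0(1-\eta)N^2$. As $\Lambda\to\infty$,*

$$
\eta\Lambda-\eta\ln\Lambda-O(1)\;\le\;\sqrt{\frac{2(1+N)}{\pi N}}\;\Theta^*\;\le\;\eta\Lambda+O(1),
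$$

*with constants depending only on $c_0$. Under the same assumptions, as $N\to0$, coherent states and heterodyne detection achieve the throughput $(\eta-o(1))\sqrt{\pi N/2}$.*

*Proof.* See Appendix D. ∎

### D. Example

Take the probe of the example in [8], for which $\tau=0.9994$ and $N=0.0066$. The first two rows below use the honest channel of that example, $\xi=0.01(1-\eta)$. The others use a pure-loss channel. Values are rounded.

| $\eta$ | $\xi$ | Source | $\tau s$ | Achievable (Theorem 4) | Upper bound (Theorem 1) |
|---|---|---|---|---|---|
| 0.9 | 0.001 | entangled | 0.01 | 0.35 | 1.70 |
| 0.6 | 0.004 | entangled | 0.025 | 0.038 | 1.24 |
| 0.1 | 0 | entangled | 0.0005 | 0.070 | 0.64 |
| 0.1 | 0 | coherent | 0.0005 | 0.0018 | 0.64 |
| 0.01 | 0 | entangled | 0.0002 | 0.0060 | 0.54 |

For comparison, [8] uses pulses of amplitude $0.6$ and reports $\chi_2\approx6.0\times10^7$. Its covertness bound permits at most $\delta\sqrt{2n/\chi_2}$ pulses. Each carries at most $0.36\,\tau\ln(1+1/N)\approx1.81$ nats, the relative entropy of a pulse to the idle state after the probe. The throughput guaranteed by that example is thus below $3.4\times10^{-4}$ at every $\eta$, about a thousandth of the value in the first row. The table also shows that our two bounds remain far apart at this value of $N$.

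## Appendix A: Proof of Theorem 1

For a polynomial $P$ with coefficients in a Hilbert space, put

$$
\|P\|^2\triangleq\mathbb E_{u\sim\mathcal{CN}(0,1)}\|P(u)\|^2=\|P(a^\dagger)|0\rangle\|^2.
$$

A linear substitution $L$ acts on each homogeneous part through a tensor power. Hence, if $\deg P\le k$,

$$
\|P\circ L\|\le\max\{1,\|L\|\}^k\,\|P\|.\tag{A1}
$$

We first prove an inequality whose constant does not depend on the number of modes.

**Lemma 3.** *Let $U(\alpha)$ be a polynomial of degree at most $k$ in $\bar\alpha\in\mathbb C^n$, with values in a Hilbert space. Let $\Pi_\alpha\triangleq D(\alpha)\{\hat n\le k\}D(\alpha)^\dagger$. For every $\alpha$ and every $n$-mode vector $\phi$,*

$$
\|U(\alpha)\|^2\,\|\Pi_\alpha\phi\|^2\le16^k\int\|U(\zeta)\|^2\,|\langle\zeta|\phi\rangle|^2\,d\zeta.
$$

*Proof.* After a displacement we may take $\alpha=0$. Projecting $U$ onto the direction of $U(0)$ and rescaling, we may take $U(\zeta)=u(\bar\zeta)$ with $u$ scalar and $u(0)=1$.

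Write $\langle\zeta|\phi\rangle=e^{-\|\zeta\|^2/2}\varphi(\bar\zeta)$, where $\varphi=\sum_j\varphi_j$ is entire and $\varphi_j$ is homogeneous of degree $j$. For $x\sim\mathcal{CN}(0,1)$, the claim reads

$$
\sum_{j\le k}\mathbb E|\varphi_j(x)|^2\le16^k\,\mathbb E|u(x)\varphi(x)|^2.
$$

Fix $x$ and factor $u(tx)=\prod_{i=1}^k(1-a_it)$ for $t\in\mathbb C$. Form $u_*(t)$ by replacing each $a_i$ of modulus greater than one with $1/\bar a_i$. Then $|u(tx)|\ge|u_*(t)|$ on $|t|=1$, and $|u_*(t)|\ge2^{-k}$ on $|t|=1/2$.

Let $\langle\cdot\rangle_r$ denote the average over $|t|=r$. The mean square of a holomorphic function increases with $r$, so

$$
\begin{aligned}
\big\langle|u(tx)\varphi(tx)|^2\big\rangle_1&\ge\big\langle|u_*(t)\varphi(tx)|^2\big\rangle_{1/2}\\
&\ge4^{-k}\sum_j4^{-j}|\varphi_j(x)|^2\ \ge\ 16^{-k}\sum_{j\le k}|\varphi_j(x)|^2.
\end{aligned}
$$

Take expectations, using that $tx$ and $x$ have the same law when $|t|=1$. ∎

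We next describe the attack used in the converse. The probe is the loss $\mathcal L_{\tau/G,0}$ followed by the amplifier $\mathcal L_{G,N}$. We include the environment of this loss in $A$, where Alice ignores it. Let $q$ and $q'$ be the annihilation operators of the amplifier's outputs and of its environment $Q'$. Put

$$
|\vartheta\rangle\triangleq G^{-n/2}e^{\lambda q^\dagger\cdot q'^\dagger}|0\rangle,\qquad\lambda\triangleq\sqrt{N/G},\qquad\text{so that}\quad q'|\vartheta\rangle=\lambda q^\dagger|\vartheta\rangle.\tag{A2}
$$

The amplifier sends the vacuum to $|\vartheta\rangle$ and the input creation operators $a^\dagger$ to $\sqrt G\,q^\dagger-\sqrt N\,q'$. By (A2), it maps $\Psi(a^\dagger)|0\rangle$ to $\Psi(q^\dagger/\sqrt G)|\vartheta\rangle$.

Eve applies a beam splitter with outputs $b$ and $e$, where $q=\sqrt\eta\,b+\sqrt{\bar\eta}\,e$ and the other input is the vacuum. She keeps $e$ and forwards $b$ through $\mathcal L_{1,\xi}$, which we absorb into Bob's operations. This attack realizes the honest channel, and $\rho_E^0=\theta_{\bar\eta N}^{\otimes n}$.

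We now view $|\vartheta\rangle$ as a vector on $B^nEQ'$. Distinct monomials in the creation operators of the two beam-splitter inputs give orthogonal vectors when applied to $|\vartheta\rangle$. Compared with the vacuum, each factor $q_i^\dagger$ multiplies the norm by $\sqrt G$. Thus, if $\deg P\le k$,

$$
\|P(b^\dagger,e^\dagger)|\vartheta\rangle\|\le G^{k/2}\|P\|.\tag{A3}
$$

**Lemma 4.** *Let $P(x,y)$ be a polynomial on $\mathbb C^n\times\mathbb C^n$ with values in $\mathcal H_A$, of total degree at most $k$ and of degree at most $k_B$ in $x$. Let $|\phi\rangle=P(b^\dagger,e^\dagger)|\vartheta\rangle$. There is an operator $\varsigma_A\ge0$ with*

$$
\operatorname{tr}\varsigma_A\le\beta^{k_B}\big(16(3+N)\big)^k\|P\|^2
$$

*such that, for all bounded $X_A,X_B\ge0$,*

$$
F\Big(\rho_E^0,\ \operatorname{tr}_{AB^nQ'}\big[(X_A\otimes X_B)|\phi\rangle\langle\phi|\big]\Big)\le\operatorname{tr}(X_A\varsigma_A)\,\operatorname{tr}\big(X_B\theta_{\eta N}^{\otimes n}\big).
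$$

*Proof.* *Step 1: domination by a mixture.* Since $b^\dagger=(q^\dagger-\sqrt{\bar\eta}\,e^\dagger)/\sqrt\eta$, (A2) gives

$$
|\phi\rangle=P\Big(\frac{q'/\lambda-\sqrt{\bar\eta}\,e^\dagger}{\sqrt\eta},\ e^\dagger\Big)|\vartheta\rangle.
$$

Add vacuum modes $q''$, and define $|\hat\phi\rangle$ by replacing $q'$ with $q'+q''^\dagger$ in this formula. Projecting the new modes on the vacuum returns $|\phi\rangle$. The reduced states therefore satisfy $\phi_{AB^nE}\le\hat\phi_{AB^nE}$.

The operators $q'+q''^\dagger$ are normal and commute. Measuring them is heterodyne detection of $Q'$. On $|\vartheta\rangle$ the result is $\bar z/\lambda$ with $z\sim\mathcal{CN}(0,N)$, and $B^nE$ is left in $|\sqrt\eta z\rangle|\alpha\rangle$ with $\alpha\triangleq\sqrt{\bar\eta}\,z$. Using $D(\alpha)^\dagger e^\dagger D(\alpha)=e^\dagger+\bar\alpha$, we obtain

$$
\phi_{AB^nE}\le\mathbb E_z\Big[|\sqrt\eta z\rangle\langle\sqrt\eta z|\otimes D(\alpha)\,U(\alpha)U(\alpha)^\dagger D(\alpha)^\dagger\Big],\tag{A4}
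$$

where

$$
U(\alpha)\triangleq P\Big(\frac{1+\eta N}{N\sqrt{\eta\bar\eta}}\,\bar\alpha-\sqrt{\frac{\bar\eta}\eta}\,e^\dagger,\ \ \bar\alpha+e^\dagger\Big)|0\rangle\in\mathcal H_A\otimes\mathcal H_E.
$$

This vector has degree at most $k$ in $\bar\alpha$ and at most $k$ photons in $E$.

*Step 2: the fidelity.* Put $U_X\triangleq\sqrt{X_A}\,U$ and $w(z)\triangleq\langle\sqrt\eta z|X_B|\sqrt\eta z\rangle$. By (A4), the second argument of the fidelity is at most $\mathbb E_z\rho_z$, where $\rho_z\ge0$ is supported in the range of $\Pi_\alpha$ and has trace $w(z)\|U_X(\alpha)\|^2$.

The function $z\mapsto\sqrt{\rho_z}$ purifies $\mathbb E_z\rho_z$. By Uhlmann's theorem [22],

$$
\sqrt{F(\rho_E^0,\mathbb E_z\rho_z)}=\sup\big|\mathbb E_z\operatorname{tr}(W_z^\dagger\sqrt{\rho_z})\big|,
$$

where the supremum is over families of Hilbert–Schmidt operators with $\mathbb E_zW_zW_z^\dagger\le\rho_E^0$. The Cauchy–Schwarz inequality and Lemma 3, applied to the columns of $W_z$, give

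$$
\begin{aligned}
|\operatorname{tr}(W_z^\dagger\sqrt{\rho_z})|^2&\le w(z)\,\|U_X(\alpha)\|^2\,\|\Pi_\alpha W_z\|_2^2\\
&\le16^kw(z)\int\|U_X(\zeta)\|^2\langle\zeta|W_zW_z^\dagger|\zeta\rangle\,d\zeta.
\end{aligned}
$$

Applying Cauchy–Schwarz in $z$ bounds the fidelity by

$$
\mathbb E_zw(z)\cdot16^k\int\|U_X(\zeta)\|^2\langle\zeta|\rho_E^0|\zeta\rangle\,d\zeta.
$$

The first factor is $\operatorname{tr}(X_B\theta_{\eta N}^{\otimes n})$. The second is $\operatorname{tr}(X_A\varsigma_A)$ with

$$
\varsigma_A\triangleq16^k\,\mathbb E_{\zeta\sim\mathcal{CN}(0,1+\bar\eta N)}\operatorname{tr}_E\big[U(\zeta)U(\zeta)^\dagger\big].
$$

*Step 3: the trace.* We have $\operatorname{tr}\varsigma_A=16^k\|P\circ L\|^2$, where $L$ acts on each pair $(x_i,y_i)$ by

$$
L=\begin{pmatrix}\dfrac{(1+\eta N)\sqrt{1+\bar\eta N}}{N\sqrt{\eta\bar\eta}}&-\sqrt{\bar\eta/\eta}\\[2mm]\sqrt{1+\bar\eta N}&1\end{pmatrix}.
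$$

The squared norms of the rows are at most $\beta$ and $2+N$. So $L=\operatorname{diag}(\sqrt\beta,1)\,L'$ with $\|L'\|^2\le3+N$. Since $\beta\ge1$, the diagonal factor multiplies $\|P\|^2$ by at most $\beta^{k_B}$. By (A1), $L'$ contributes at most $(3+N)^k$. ∎

*Proof of Theorem 1.* Fix $\gamma\in(0,1)$. Consider $(\epsilon_n,\delta)$-protocols with $\epsilon_n\to0$, where $\delta$ is small in terms of $\gamma$ and $n$ is large. Put

$$
k\triangleq\Big\lfloor(1+\gamma)\,\delta\sqrt{\frac{\pi nN}{2G}}\Big\rfloor,\qquad k_B\triangleq\min\{1,\eta+\sqrt N\}\,k.
$$

Enlarging $A$, we may assume that the state at the amplifier input is pure for each value of $W$. This state does not depend on the attack.

*Step 1: covertness limits the photon number.* This step adapts the threshold-test converse of [23]. Suppose that Eve keeps all the probe outputs and counts photons. Given $j$ photons at the amplifier input, the count is $j$ plus a sum of $n+j$ independent geometric variables of mean $N$.

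Let $\pi_j$ be the probability that the count exceeds $nN$. It increases with $j$, so covertness gives $\mathbb P(j>k)(\pi_k-\pi_0)\le\delta/2$. With $\Phi$ the standard normal distribution function, the central limit theorem gives

$$
\pi_k-\pi_0\to\Phi\big((1+\gamma)\delta\sqrt{\pi/2}\big)-\tfrac12=(1+\gamma)\delta/2-O(\delta^3).
$$

Hence $\mathbb P(j\le k)\ge\gamma/2$.

*Step 2: success gives a large fidelity.* Return to the beam-splitter attack. Given $W=w$, the event $(C,S_A,S_B)=(c,t,t')$ has a measurement operator of product form $X^A_{w,c,t}\otimes X^B_{w,c,t'}$, because all operations are local. For each $w$, these operators sum to the identity.

For a vector $\phi$ on $WAB^nEQ'$, let $\rho_{c,t}(\phi)$ be Eve's unnormalized state on the event $(c,t,t)$. Define

$$
f(\phi)\triangleq(|\mathcal C||\mathcal S|)^{-1/2}\sum_{c\in\mathcal C,\,t\in\mathcal S}\sqrt{F\big(\rho_E^0,\rho_{c,t}(\phi)\big)}.
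$$

This is the root fidelity between the ideal state and the image of $\phi$ under a fixed trace-nonincreasing completely positive map. By Uhlmann's theorem, $f(\phi)=\sup_\upsilon|\langle\upsilon|\phi\rangle|$ over a fixed set of vectors of norm at most one. So $f$ is a seminorm and $f(\phi)\le\|\phi\|$.

Let $\psi$ be the actual unit vector, with the values of $W$ in uniform superposition. The three requirements on a protocol give

$$
\sum_{c,t}\Big\|\rho_{c,t}(\psi)-\frac{\rho_E^0}{|\mathcal C||\mathcal S|}\Big\|_1\le\Delta\triangleq\delta+2\epsilon_n.
$$

Positive operators satisfy $\|\rho-\sigma\|_1\ge\operatorname{tr}\rho+\operatorname{tr}\sigma-2\sqrt{F(\rho,\sigma)}$. Hence $f(\psi)\ge1-\Delta$. Up to a phase, some $\upsilon$ in the set then satisfies $\|\upsilon-\psi\|\le2\sqrt\Delta$.

Let $\psi'$ be the component of $\psi$ with at most $k$ input photons. Then

$$
f(\psi')\ge\langle\psi|\psi'\rangle-2\sqrt\Delta\ge\gamma/2-2\sqrt\Delta.
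$$

*Step 3: limiting Bob's share.* The component of $\psi'$ with $W=w$ is $e^{-K_0/2}\tilde P_w(b^\dagger,e^\dagger)|\vartheta\rangle$, where

$$
\tilde P_w(x,y)=\Psi_w\big((\sqrt\eta\,x+\sqrt{\bar\eta}\,y)/\sqrt G\big),\qquad\deg\Psi_w\le k,\quad\|\Psi_w\|\le1.
$$

In the part of total degree $j$, the squared norm is distributed over the degrees in $x$ by the binomial law with parameters $j$ and $\eta$. Form $P_w$ by deleting the terms of degree above $k_B$ in $x$. Then $\|P_w\|\le1$, and Hoeffding's inequality gives $\|\tilde P_w-P_w\|^2\le e^{-2Nk}$.

Let $\psi''$ be the vector built from the $P_w$. By (A3), $\|\psi'-\psi''\|^2\le G^ke^{-2Nk}\le e^{-Nk}\to0$. Thus

$$
f(\psi'')\ge\gamma/4.\tag{A5}
$$

*Step 4: comparison with a product state.* Fix $w$ and apply Lemma 4 to $P_w$. Put $a_{c,t}\triangleq\operatorname{tr}(X^A_{w,c,t}\varsigma_A)$ and $b_{c,t}\triangleq\operatorname{tr}(X^B_{w,c,t}\theta_{\eta N}^{\otimes n})$. Two applications of Cauchy–Schwarz give

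$$
\sum_{c,t}\sqrt{a_{c,t}b_{c,t}}\le\sum_c\Big(\sum_{t,t'}a_{c,t}b_{c,t'}\Big)^{1/2}\le\big(|\mathcal C|\operatorname{tr}\varsigma_A\big)^{1/2}.
$$

There are $e^{K_0}$ values of $w$, each with amplitude $e^{-K_0/2}$. The triangle inequality for $f$ yields

$$
f(\psi'')^2\le e^{K_0-K}\beta^{k_B}\big(16(3+N)\big)^k.
$$

Together with (A5), this gives

$$
K-K_0\le k_B\ln\beta+k\ln\big(16(3+N)\big)+2\ln(4/\gamma).
$$

Divide by $\delta\sqrt n$ and let $n\to\infty$. Since $\gamma$ is arbitrary, (3) follows. ∎

## Appendix B: Proof of Lemma 1

Rounding moves $y$ by at most $\gamma^2\sqrt\ell$. For small $\gamma$, Gaussian concentration shows that $(x,\hat Y)$ passes except with probability $e^{-\Omega(\ell)}$.

A ball of squared radius $\ell a$ in $\mathbb C^\ell$ has volume at most $(\pi ea)^\ell$. It therefore contains at most $\big(\pi e(a+O(\gamma))/\gamma^4\big)^\ell$ lattice points. In particular, $|\mathcal Y|\le e^{\ell(h+O(\gamma))}$.

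Suppose that $p=1$. Given $x$, the vector $y$ is Gaussian with variance $1+\eta N+\xi$. Alice searches the ball of squared radius $\ell(1+\eta N+\xi+\gamma)$ about its conditional mean for a point of $\mathcal Y$ with the received hash value. The ball contains $\hat Y$ except with probability $e^{-\Omega(\ell)}$, and it has at most $e^{\ell(h-I_{\rm coh}+O(\gamma))}$ lattice points. For large $c_1$, a collision has probability $e^{-\Omega(\ell)}$.

Suppose that $p<1$. This is compression with quantum side information [24]. Put $s'\triangleq(1-p)s$ and $\nu'\triangleq(1-p)\nu_A$. Note that $\nu_A=s(1+\eta N+\xi-\eta\tau)/(1+N_B)>0$. The stored idlers have marginal $\theta_{s'}^{\otimes\ell}$. Given $y$, their state is

$$
\rho_y=D(\kappa'\bar y)\,\theta_{\nu'}^{\otimes\ell}\,D(\kappa'\bar y)^\dagger,\qquad\kappa'\triangleq\frac{\sqrt{(1-p)\eta\tau s(1+s)}}{1+N_B}.
$$

Let $\Gamma\triangleq\{\hat n\ge\ell(s'-\gamma)\}$. For $u\in\mathcal Y$, define the finite-rank operators

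$$
\Gamma_u\triangleq D(\kappa'\bar u)\{\hat n\le\ell(\nu'+\gamma)\}D(\kappa'\bar u)^\dagger,\qquad S_u\triangleq\Gamma\,\Gamma_u\Gamma.
$$

Alice performs the square-root measurement built from those $S_u$ for which $f_1(u)$ is the received value. The Hayashi–Nagaoka inequality [25] states that, for $0\le S\le\mathbf 1$ and $S'\ge0$,

$$
\mathbf 1-(S+S')^{-1/2}S(S+S')^{-1/2}\le2(\mathbf 1-S)+4S'.
$$

On the event $\hat Y\in\mathcal Y$, the error probability averaged over $f_1$ is thus at most

$$
2\,\mathbb E\big[1-\operatorname{tr}\rho_yS_{\hat Y};\ \hat Y\in\mathcal Y\big]+4e^{-L_1}\sum_{u\in\mathcal Y}\operatorname{tr}\big(\theta_{s'}^{\otimes\ell}S_u\big).
$$

Rounding adds only $O(\gamma^4\ell)$ to the mean photon number tested by $\Gamma_{\hat Y}$. By Chernoff bounds, $\Gamma$ and $\Gamma_{\hat Y}$ each fail with probability $e^{-\Omega(\ell)}$. The first term is then $e^{-\Omega(\ell)}$, since $\|\rho-\Gamma\rho\Gamma\|_1\le2\sqrt{1-\operatorname{tr}\Gamma\rho}$ for any state $\rho$. By (2), each trace in the second term is at most $e^{-\ell(I_p-O(\gamma))}$. For large $c_1$ that term is also $e^{-\Omega(\ell)}$. ∎

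## Appendix C: Proof of Lemma 2

Write $u=u_0+z$, where $u_0$ is the heterodyne result and $z$ is the noise. For every $u_0$, except with probability $e^{-\Omega(\ell)}$ uniformly in $u_0$,

$$
\big|\|z\|^2/\ell-v\big|\le\gamma,\qquad|\bar z\cdot u_0|\le\gamma\sqrt\ell\,\|u_0\|.
$$

In that case the event in the lemma implies $\|u_0\|^2/\ell=1+\nu+O(\gamma)$.

The measurement operator of this last event commutes with all passive unitaries. These act irreducibly on each eigenspace of $\hat n$, so the operator is a function of $\hat n$. When $\hat n=j$, the variable $\|u_0\|^2$ is a sum of $j+\ell$ independent unit exponentials. It lies within a factor $1\pm\gamma$ of $j+\ell$ except with probability $e^{-\Omega(j+\ell)}$. The eigenvalue is therefore $e^{-\Omega(\ell)}$ unless $j/\ell=\nu+O(\gamma)$. ∎

## Appendix D: Proof of Theorem 5

In this appendix, constants depend only on $c_0$. Recall that $\bar\eta N^2=e^{-\Lambda}$.

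For the upper bound, note that $\ln\beta=\Lambda+O(1)$ and

$$
\min\{1,\eta+\sqrt N\}-\eta=\min\{\bar\eta,\sqrt N\}\le(\bar\eta N^2)^{1/5}=e^{-\Lambda/5}.
$$

The claim follows from (3).

For the lower bounds, put $u\triangleq\tau s$ and suppose that $u\le N$. Then $N_B=O(N)$, and $\nu_3$ is within constant factors of $\bar\eta N$. By (4), $\nu_2\le(1+M)\xi=O(e^{-\Lambda})$ and $\nu_1\le(1+N_B)\nu_3$. Since $g$ is increasing and concave, and $\mathbb D\le\chi^2$ for probability distributions,

$$
I_E\le g(\nu_2)+N_B\nu_3\ln(1+1/\nu_3)=O(\Lambda e^{-\Lambda}),\qquad I_V\le\chi\le u^2/N.\tag{D1}
$$

Also, $\chi^{-1/2}=(1-O(u))\sqrt{NG}/u$.

Take $u=\Lambda e^{-\Lambda}$. Then $u/N=\Lambda\bar\eta N\le\Lambda e^{-\Lambda/2}\to0$, so (D1) gives $I_E+I_V=O(u)$. By concavity of $g$ and the bound $1+N_B\le G+O(u)$,

$$
I_{\rm ent}\ge(s-\nu_A)\ln(1+1/s)\ge\frac{\eta u}{1+N_B}\ln\frac\tau u\ge\frac uG\big(\eta\Lambda-\eta\ln\Lambda-O(1)\big).
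$$

Substituting in (11) proves the lower bound on $\Theta^*$.

For coherent states, take $u=N^{3/2}$ and let $N\to0$. Then $I_{\rm coh}=(\eta-o(1))u$, while (D1) gives $I_E+I_V=O(N^2\ln(1/N))=o(u)$. Theorem 4 gives the stated throughput. ∎
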